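\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage,natbib,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\epsopt}{\eps_{\mathrm{opt}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\title{Model-Based Reinforcement Learning is Minimax Optimal\\ with Any Planner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples from a generative model are needed before a planner can be
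trusted on a learned model. Agarwal, Kakade and Yang showed that the maximum likelihood
model is minimax optimal for an accurate single-agent planner, even when the sample is
far too small to estimate the transition probabilities. This guarantee depends on the
planner. In the same regime, the empirical model can be exploited by approximate
planners and by exact equilibrium solvers.

We show that reweighting the empirical model removes the problem for every planner.
Given $\wt O((1-\gamma)^{-3}\eps^{-2})$ samples per state-action pair and an arbitrary
black box that maps models to policies, a deterministic polynomial-time procedure finds
a model in which the value and the suboptimality of the black box's own policy are
correct up to $O(\eps)$. The result covers general-sum stochastic games with any number
of players. For these we prove a matching lower bound, proportional to the number of
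joint actions, which holds even for stationary coarse correlated equilibria.

The main tool is a chain of empirical models in which neighbors correct each other. It
answers adaptively chosen expectation queries with the accuracy that Bernstein's
inequality gives for a fixed query, up to logarithmic factors. In particular, it lowers
the cost of adaptive data analysis on a finite domain from $\eps^{-3}$ to $\eps^{-2}$,
which answers a question of Lyu and Talwar.
\end{abstract}

\section{Introduction}

When can a policy that looks good in a learned model be trusted in the real system? A
planner searches the model for high values, so it is drawn to the places where the model
errs in its favor. The obvious protection is to make the model accurate everywhere. With
$S$ states, this takes at least of order $S$ samples for each state-action pair. We study
whether one can do with far fewer, in the generative model setting of \citet{ks99}.

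\citet{aky20} showed that for one kind of planner no protection is needed. If the planner
solves a discounted Markov decision process (MDP) to high accuracy, then the maximum
likelihood model is minimax optimal, and the number of samples per pair is only
logarithmic in $S$. Their absorbing MDP argument uses a special property of the optimal
value function: the transitions out of a state affect it only through one number, the
value of that state.

Other planners lack this property. An approximate planner may choose among exponentially
many near-optimal policies. A general-sum game may have many equilibria, and these can
move abruptly with the model. In both cases the maximum likelihood model can fail until
the number of samples per pair is of order $S$ (Proposition~\ref{prop:plugin}). So it is
natural to ask whether planning in a mostly unknown model works because of the structure
of optimal control, or whether it can be made to work for every planner. We prove the
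latter, with the minimax number of samples and polynomial overhead.

\subsection{Our Contributions}

Write $H=1/(1-\gamma)$ for the effective horizon, and let $\epsopt$ be the suboptimality
of the planner's policy in the model it was given. Table~\ref{tab:summary} compares the
guarantees discussed below.

For MDPs, the minimax number of samples per pair is $\wt\Theta(H^3/\eps^2)$
\citep{amk13,swwyy18}. With this many samples and $\eps\le\sqrt H$, \citet{aky20} bound
the true suboptimality by $\eps+9H\epsopt$. \citet{lwcc20} and \citet{zc24} reached the
full range $\eps\le H$, and \citet{zc26} obtained the optimal logarithmic factor. For
two-player zero-sum games, \citet{zkby23} obtained the rate $H^3/\eps^2$ for a smooth
planning oracle and $H^5/\eps^2$ for a general one, and left open whether a general
oracle can attain the lower bound. Each of these analyses is tied to the problem that the
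planner solves. For stationary equilibria of general-sum games, we know of no published
bound that avoids estimating the whole model.

Our main result, Theorem~\ref{thm:main}, assumes nothing about the planner. From
$\wt O(H^3/\eps^2)$ samples per pair, it produces a model on which the planner's policy
has true suboptimality at most $\epsopt+2\eps$. This holds for all $\eps\le H$ and any
number of players, and the optimization error is not multiplied by $H$. The theorem is a
polynomial-time reduction from minimax optimal learning to planning. For exact
single-agent planning it gives nothing new, and the results above have better logarithmic
factors.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|p{3.7cm}|}
\hline
\textbf{Problem} & \textbf{Planner} & \textbf{Samples per pair} & \textbf{True gap} & \textbf{References}\\
\hline
MDP, $\eps\le\sqrt H$ & any & $H^3/\eps^2$ & $\eps+9H\epsopt$ & \citet{aky20}\\
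\hline
MDP, $\eps\le H$ & accurate & $H^3/\eps^2$ & $\eps$ & \citet{lwcc20}, \citet{zc26}\\
\hline
Zero-sum game & accurate & $H^5/\eps^2$ & $\eps$ & \citet{zkby23}\\
\hline
Zero-sum game & accurate, smooth & $H^3/\eps^2$ & $\eps$ & \citet{zkby23}\\
\hline
General-sum game & any & $SH^4/\eps^2$ & $\epsopt+2\eps$ & estimate every row in $\ell_1$\\
\hline
General-sum game & any & $H^3/\eps^2$ & $\epsopt+2\eps$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\caption{\small\textbf{Model-based learning of stationary policies with a black-box
planner.} Logarithmic factors are omitted. The earlier methods call the planner once.
Ours calls it polynomially many times on reweightings of one data set.}
\label{tab:summary}
\end{table}

The statistical core, Theorem~\ref{thm:chain}, is a result in adaptive data analysis
\citep{dfhprr15a}. Private multiplicative weights \citep{hr10} answers $T$ adaptive
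expectation queries on a domain of size $S$ to accuracy $\eps$ from about
$\sqrt{\log S}\,\log T/\eps^3$ samples \citep{bnsssu16}. Used with the simulation lemma,
this would cost about $H^6/\eps^3$ samples per pair. \citet{lt24} proved that the
exponent $3$ is optimal if the answers must also be close to the empirical means. Without
that requirement they proved a lower bound with exponent $2$, and they asked whether $3$
remains correct. We show that the exponent is $2$. Our error also scales with the
variance of the query, which is what gives $H^3$.

Finally, Theorem~\ref{thm:lower} shows that in games no algorithm can save more than
polylogarithmic factors by sampling adaptively. Query lower bounds that grow with the
number of joint actions are known for Nash equilibria of normal-form games
\citep{b16,gr18} and for sparse equilibria of Markov games \citep{fgk23}. Ours is tight
in the states, joint actions, horizon and accuracy together. It also applies to
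stationary coarse correlated equilibria, whose nonstationary versions can be learned with
a number of samples polynomial in the number of players \citep{dgz23}.

Several ingredients are borrowed. Fitting a model to the value functions computed from it
is the idea of iterative value-aware model learning \citep{f18}. Multiplicative
corrections on failed queries come from \citet{hr10}. Charging a holdout set only for the
checks that fail comes from \citet{dfhprr15b} and \citet{bh15}. The total variance
argument is due to \citet{amk13}. The new step is to reweight the holdout sets
themselves, each against the next, so that the number of failed checks decays
geometrically along the chain.

\section{Setting}

\paragraph{Markov Decision Processes and Games}
A discounted stochastic game has $m$ players and a finite set $\cS$ of $S$ states. At
state $s$, player $i$ has a finite action set $\cA_i(s)$, and $\cA(s)=\prod_i\cA_i(s)$ is
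the set of joint actions. Let $J=\sum_s|\cA(s)|$ be the number of state-action pairs. If
player $i$ always has $A_i$ actions, then $J=S\prod_iA_i$. The pair $(s,a)$ pays a known
reward $r_i(s,a)\in[0,1]$ to player $i$, and the next state is drawn from an unknown
distribution $P_{s,a}$. The discount factor is $\gamma\in(0,1)$. An MDP is the case $m=1$.

A stationary policy $\pi$ assigns to each state a distribution over joint actions. Its
value for player $i$ is
\[
V_i^\pi(s)=\E\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\,\Big|\,s_0=s\Big]\in[0,H].
\]
If the other players draw their actions from the marginal $\pi_{-i}$, independently of
player $i$, then player $i$ faces an MDP. We write $V_i^{\dagger,\pi}$ for its optimal
value and set
\[
\gap(\pi)=\max_{i,s}\big(V_i^{\dagger,\pi}(s)-V_i^\pi(s)\big).
\]
A policy with $\gap(\pi)\le\eps$ is an \emph{$\eps$-coarse correlated equilibrium}. It is
an \emph{$\eps$-Nash equilibrium} if it is also a product distribution at each state.
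Exact Nash equilibria exist \citep{fink64}. For $m=1$, the condition $\gap(\pi)\le\eps$
says that $\pi$ is $\eps$-optimal.

\paragraph{Generative Model}
A query $(s,a)$ returns an independent sample from $P_{s,a}$. Our algorithm makes $N$
queries at each pair at the start, and none afterwards. The empirical model $\wh P$
consists of the observed frequencies. For a transition kernel $\wt P$, we write
$\wt V_i^\pi$, $\wt V_i^{\dagger,\pi}$ and $\wt{\gap}(\pi)$ for the quantities above,
computed with $\wt P$ in place of $P$.

\paragraph{Planning Oracle}
A \emph{planner} is any procedure that takes a transition kernel and returns a stationary
policy. It need not be accurate or continuous. It may be randomized, may remember earlier
calls, and may even depend on $P$. We only require that it sees the samples through the
kernels passed to it and in no other way.

\section{Main results}

To transfer a value function $\wt V$ from a model $\wt P$ to the true system, one has to
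control $(P-\wt P)\wt V$. Bernstein's inequality would do this if $\wt V$ were fixed in
advance, but $\wt V$ is computed from $\wt P$. For the empirical model, this dependence
does real harm.

\begin{proposition}\label{prop:plugin}
Let $H\ge16$ and $N\le k/2$.
\begin{enumerate}
\item[(a)] There is an MDP with $k+1$ states in which, for every sample, some policy has
gap at most $1$ under $\wh P$ and at least $H/6$ under $P$.
\item[(b)] There is a game with $k+4$ states and $k+1$ players in which, for every
sample, $\wh P$ has a unique Nash equilibrium, and its gap under $P$ is at least $H/8$.
\end{enumerate}
In both examples $|\cA(s)|\le2$ for every $s$.
\end{proposition}

Part (a) shows that the term of order $H\epsopt$ in \citet{aky20} is necessary for
$\wh P$. Part (b) shows that neither exact planning nor a rule for selecting equilibria
can help. We therefore change the model. We test the planner's value functions against
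held-out samples, reweight the model if a test fails, and call the planner again.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,H]$ and $\delta\in(0,1)$. Suppose that $N\ge16$ and
\[
N\ge\frac{c\,\log^5(mJN/\delta)}{(1-\gamma)^3\eps^2},
\]
where $c$ is an absolute constant. For every planner, the algorithm of
Section~\ref{sec:mainproof} makes at most $JN+1$ calls to it, and returns a kernel
$\wt P$ together with the policy $\pi$ that the planner produced on $\wt P$. With
probability at least $1-\delta$, for every player $i$,
\[
\|V_i^\pi-\wt V_i^\pi\|_\infty\le\eps
\qquad\text{and}\qquad
\|V_i^{\dagger,\pi}-\wt V_i^{\dagger,\pi}\|_\infty\le\eps .
\]
In particular, $|\gap(\pi)-\wt{\gap}(\pi)|\le2\eps$.
\end{theorem}

The total number of samples is $\wt O(JH^3/\eps^2)$. Outside the planner, the algorithm
is deterministic and uses $\poly(m,J,N)$ operations on real numbers. Thus any solver for
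$\eps$-Nash equilibria of known games becomes a learner of $3\eps$-Nash equilibria at the
single-agent rate. The planning problem itself remains PPAD-hard \citep{dgz23}. If a
heuristic is used instead, the model reports correctly how well the heuristic did. The
proof also never uses that the rewards are fixed in advance, so the planner may choose
them along with the policy.

Theorem~\ref{thm:main} follows from a statement about a single distribution $p$ on $\cS$.
A mechanism holds samples from $p$ and publishes a distribution. An \emph{analyst} then
submits at most $T$ queries $v\in[0,1]^{\cS}$, and the mechanism publishes a distribution
after each one. A query may depend on $p$, on everything published so far, and on
randomness independent of the samples.

\begin{theorem}\label{thm:chain}
Let $N\ge16$, $T\ge1$ and $\delta\in(0,1)$. There is a deterministic mechanism that uses
$N$ samples from $p$ and has the following guarantee for every analyst. With probability
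at least $1-\delta$, every query $v$ and the distribution $q$ published in response
satisfy
\[
|(q-p)\cdot v|\le\sqrt{\beta\,\var_p(v)}+\beta,
\qquad
\beta=\frac{c\,\log^3(N)\,\log(SN)\,\log(TN/\delta)}{N},
\]
where $c$ is an absolute constant. The published distribution changes at most $N$ times,
and the mechanism uses $O((T+N)S\log^2N)$ operations.
\end{theorem}

So $\log S\cdot\log T/\eps^2$ samples, times powers of $\log N$, suffice for accuracy
$\eps$. This does not conflict with the $\eps^{-3}$ lower bound of \citet{lt24}, because
$q\cdot v$ may be far from the empirical mean of $v$.

For $m=1$, the sample size in Theorem~\ref{thm:main} matches the lower bounds of
\citet{amk13} and \citet{swwyy18} up to logarithms. With several players one might hope
to avoid sampling every joint action. The next theorem rules this out.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ for which the following holds. Let $m\ge2$, let
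$A_1,\dots,A_m\ge2$, and let $\gamma\ge1/2$. Put $J=S\prod_iA_i$ and $\iota=\log_2J$.
Suppose $S\ge\iota^c$ and $0<\eps\le H/\iota^c$. Consider an algorithm that queries the
generative model adaptively and, on every game of these sizes, returns a stationary
$\eps$-coarse correlated equilibrium with probability at least $3/4$. Its worst-case
number of queries is at least
\[
\frac{1}{\iota^{c}}\cdot\frac{S\prod_iA_i}{(1-\gamma)^3\eps^2}.
\]
\end{theorem}

In this range, stationary Nash and coarse correlated equilibria therefore have the same
minimax sample complexity $\wt\Theta(S\prod_iA_i\cdot H^3/\eps^2)$. Note that the hidden
powers of $\log J$ are polynomial in the number of players.

\section{Analysis}

We first prove three basic lemmas. We then construct the chain of models and prove
Theorems~\ref{thm:chain} and~\ref{thm:main}. The two negative results are proved last,
and can be read independently.

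\paragraph{Additional Notation}
Functions and inequalities are applied to vectors componentwise. We write $x_+$ and $x_-$
for the positive and negative parts of $x$, and $\one$ for the all-ones vector. For a
stationary policy $\pi$ and a reward $r$, let $P^\pi$ be the induced transition matrix on
states and $r^\pi$ the induced reward vector. Thus $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$.
Given $N$, $T$ and $\delta$ as in Theorem~\ref{thm:chain}, set
\begin{gather*}
R=\lceil\log_2N\rceil+2,\qquad n=\lfloor N/R\rfloor,\qquad B=\log(SN),\qquad M=4R^2(T+N),\\
\Lambda=\log(4RM/\delta),\qquad \alpha=80B\Lambda/n,\qquad
\cL=\{\pm2^{-1},\dots,\pm2^{-R}\}.
\end{gather*}
Since $N\ge16$, we have $n\ge N/(2R)$ and $B,\Lambda\ge1$.

\subsection{Errors in model estimates}

The first lemma shows that a model only has to be accurate on one vector in order to
certify a value.

\begin{lemma}[From one vector to values]\label{lem:transfer}
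Let $V\in[0,H]^{\cS}$, and suppose that for all $(s,a)$,
\[
|(\wt P_{s,a}-P_{s,a})\cdot V|\le\sqrt{\beta\,\var_{P_{s,a}}(V)}+\beta H .
\]
Let $\pi$ be a stationary policy and $r$ a reward with values in $[0,1]$. If
$V\ge r^\pi+\gamma\wt P^\pi V$, then $V^\pi\le V+8\sqrt{\beta H^3}\,\one$. If
$V=r^\pi+\gamma\wt P^\pi V$, then $\|V^\pi-V\|_\infty\le8\sqrt{\beta H^3}$.
\end{lemma}

\begin{proof}
Both claims are trivial if $\beta H>1$, so assume $\beta H\le1$. Define
\[
G=(I-\gamma P^\pi)^{-1},\qquad b=r^\pi+\gamma P^\pi V-V,\qquad w=P^\pi(V^2)-(P^\pi V)^2 .
\]
The matrix $G$ is nonnegative with row sums $H$, and $V^\pi-V=Gb$. By the law of total
variance, $w(s)\ge\sum_a\pi(a|s)\var_{P_{s,a}}(V)$. Put
$e=\gamma\sqrt{\beta w}+\beta H\one$. The hypothesis and Jensen's inequality give
$b\le e$ in the first case and $|b|\le e$ in the second. So it suffices to show that
$E=\|Ge\|_\infty$ is at most $8\sqrt{\beta H^3}$.

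We have $V-\gamma P^\pi V=r^\pi-b\le\one+b_-$ and $0\le V+\gamma P^\pi V\le2H\one$. Hence
\[
\gamma^2w\le\big(\gamma P^\pi(V^2)-V^2\big)+\big(V^2-(\gamma P^\pi V)^2\big)
\le-(I-\gamma P^\pi)V^2+2H(\one+b_-).
\]
Also $Gb_-=Gb_+-(V^\pi-V)\le(E+H)\one$. Applying $G$ to the display gives
$\gamma^2Gw\le2H(2H+E)\one$. By Jensen's inequality $G\sqrt w\le\sqrt{H\,Gw}$, and so
\[
E\le\sqrt{2\beta H^2(2H+E)}+\beta H^2\le2\sqrt{\beta H^3}+E/2+2\beta H^2 .
\]
Since $\beta H^2\le\sqrt{\beta H^3}$, the bound on $E$ follows.
\end{proof}

Now fix a distribution $p$ on $\cS$. Let $\wh p$ be the empirical distribution of $n$
samples, and define the \emph{smoothed empirical distribution} and its \emph{gain} by
\[
q^0=\Big(1-\frac1N\Big)\wh p+\frac{\one}{SN},
\qquad
\Gamma(u)=p\cdot u-\log(q^0\cdot e^u)\quad\text{for }u\in\R^{\cS}.
\]
Thus $\Gamma(u)$ is the increase in expected log-likelihood when $q^0$ is multiplied by
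$e^u$ and renormalized. Although $q^0$ may be very far from $p$, a reweighting chosen
without seeing the sample gains almost nothing.

\begin{lemma}[Gain of a fixed reweighting]\label{lem:gain}
We always have $\Gamma(u)\le B$. For each fixed $u$ and each $\kappa\ge1$, with
probability at least $1-e^{-\kappa}$ we have $\Gamma(u)\le20B\kappa/n$.
\end{lemma}

\begin{proof}
Adding a constant to $u$ does not change $\Gamma(u)$, so assume $p\cdot u=0$. Then
$\max u\ge0$. Every entry of $q^0$ is at least $e^{-B}$, so $\Gamma(u)\le B-\max u$. This
proves the first claim, and also the second when $\max u\ge B$.

Otherwise let $z=\max(u,-B)/B$, which has entries in $[-1,1]$ and satisfies
$p\cdot z\ge0$. The uniform part of $q^0$ contributes at least $e^{-B}$ to
$q^0\cdot e^u$, and $e^u+e^{-B}\ge e^{Bz}$. By Jensen's inequality,
\[
q^0\cdot e^u\ge(1-1/N)\,\wh p\cdot e^{Bz}\ge(1-1/N)\,(\wh p\cdot e^z)^B .
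\]
Let $\psi=e^z-1$. On $[-1,1]$ we have $\psi\ge z+z^2/3$ and $\psi^2\le3z^2$. Hence
$p\cdot\psi^2\le9\,p\cdot\psi$, and
\[
p\cdot e^{-\psi/9}\le1-p\cdot\psi/9+p\cdot\psi^2/81\le1 .
\]
By Markov's inequality, $\wh p\cdot\psi\ge-9\kappa/n$ with probability at least
$1-e^{-\kappa}$. We always have $\wh p\cdot\psi\ge1/e-1$, and
$\log(1+x)\ge2\min(x,0)$ for $x\ge1/e-1$. So on this event
$\Gamma(u)\le2/N+18B\kappa/n\le20B\kappa/n$.
\end{proof}

We compare two distributions as follows. For $g\in[0,1]^{\cS}$ and $\lambda\in\cL$, the
ordered pair $(q,q')$ \emph{passes the check} $(g,\lambda)$ if
\begin{equation}\label{eq:check}
\log\big(q\cdot e^{2\lambda g}\big)+2\log\big(q'\cdot e^{-\lambda g}\big)\ge-\alpha .
\end{equation}

\begin{lemma}[Passing the checks]\label{lem:pass}
Suppose $(q,q')$ passes $(g,\lambda)$ for all $\lambda\in\cL$. Let $t\in[0,1]$ and
$h=g-t\one$. Then
\[
|(q-q')\cdot g|\le3\sqrt\alpha\,\Big(\sqrt{q\cdot h^2}+\sqrt{q'\cdot h^2}\Big)+\alpha .
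\]
\end{lemma}

\begin{proof}
Replacing $g$ by $h$ does not change the left side of \eqref{eq:check}. Let
$\sigma^2=q\cdot h^2+q'\cdot h^2\le2$. We use $\log(1+x)\le x$, the bound
$e^x\le1+x+x^2$ for $|x|\le1$, and both signs of $\lambda$. This gives, for every
positive $\lambda\in\cL$,
\[
|(q-q')\cdot g|\le\frac{\alpha}{2\lambda}+2\lambda\sigma^2 .
\]
If $\sigma\le\sqrt\alpha$, then $\lambda=1/2$ gives the bound $\alpha+\sigma\sqrt\alpha$.
Otherwise $\lambda^*=\sqrt\alpha/(2\sigma)$ lies in $[2^{-R},1/2)$, because
$\alpha\ge80/N$. So some $\lambda\in\cL$ lies in $(\lambda^*/2,\lambda^*]$, and it gives
the bound $\frac52\sigma\sqrt\alpha$.
\end{proof}

\subsection{A chain of empirical models}\label{sec:chain}

A holdout set can detect errors in a published model. However, each detected error
reveals something about the holdout set, which eventually becomes unreliable in turn. We
therefore treat it as a model too, and correct it with a second holdout set. It needs far
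fewer corrections than the published model, because little about it has been revealed.
Repeating this $R$ times leads to a sample that never influences the queries at all.

\paragraph{The mechanism}
Take $R$ disjoint batches of $n$ samples. Let $q_\ell^0$ be the smoothed empirical
distribution of batch $\ell$, and $\Gamma_\ell$ its gain. Initialize $q_\ell=q_\ell^0$
for $\ell=1,\dots,R$, and publish $q_1$. On receiving a query $v$, do the following.
\begin{enumerate}
\item Set $w=(v-(q_1\cdot v)\one)^2$.
\item Go through the triples $(\ell,g,\lambda)\in\{1,\dots,R-1\}\times\{v,w\}\times\cL$
in a fixed order. For each, test whether $(q_\ell,q_{\ell+1})$ passes the check
$(g,\lambda)$.
\item At the first failure, make the following \emph{correction on link $\ell$} and
return to step 1:
\[
q_\ell\leftarrow\frac{q_\ell\,e^{2\lambda g}}{q_\ell\cdot e^{2\lambda g}},
\qquad
q_{\ell+1}\leftarrow\frac{q_{\ell+1}\,e^{-\lambda g}}{q_{\ell+1}\cdot e^{-\lambda g}} .
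\]
\item If no check fails, publish $q_1$.
\end{enumerate}
If the total number of corrections reaches $N$, the mechanism stops checking and
publishes its current $q_1$ from then on. So step 2 starts at most $T+N$ times, and at
most $M$ checks are made. Each costs $O(S)$ operations. This proves the last sentence of
Theorem~\ref{thm:chain}.

\begin{lemma}[The last model is never corrected]\label{lem:few}
With probability at least $1-\delta$, fewer than $N$ corrections are made, none is made
on link $R-1$, and $(q_R,p)$ passes every check $(g,\lambda)$ that occurs in the run.
\end{lemma}

\begin{proof}
Fix the analyst's randomness. At all times $q_\ell$ is proportional to
$q_\ell^0e^{u_\ell}$, where initially $u_\ell=0$, and a correction on link $\ell$ adds
$2\lambda g$ to $u_\ell$ and $-\lambda g$ to $u_{\ell+1}$. Let $k_\ell$ be the total
number of corrections on link $\ell$, with $k_R=0$, and put
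$W=\sum_{\ell<R}2^{\ell-1}k_\ell$.

\emph{Corrections produce gain.} A correction leaves $\sum_\ell2^{\ell-1}u_\ell$
unchanged, so this sum is always zero. Therefore the terms involving $p$ cancel in
\[
\Phi:=\sum_{\ell=1}^R2^{\ell-1}\Gamma_\ell(u_\ell)
=-\sum_{\ell=1}^R2^{\ell-1}\log\big(q_\ell^0\cdot e^{u_\ell}\big).
\]
A correction on link $\ell$ changes $\Phi$ by $-2^{\ell-1}$ times the left side of
\eqref{eq:check}. Since the check failed, this is more than $2^{\ell-1}\alpha$. So at the
end of the run,
\begin{equation}\label{eq:potential}
\Phi\ge\alpha W .
\end{equation}

\emph{Gain is limited by what was revealed.} Number the checks in the order in which they
are made. For $2\le\ell\le R$ and $F\subseteq\{1,\dots,M\}$, define the
\emph{$(\ell,F)$-run} as follows. It is the interaction between the mechanism and the
analyst, except that a check on a pair containing $q_\ell$ is not evaluated. Such a check
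is declared to fail exactly when its number is in $F$. Let $u_{\ell,F}$ be the final
value of $u_\ell$ in this run.

The queries, the checks and the vector $u_{\ell,F}$ of this run do not depend on batch
$\ell$. Indeed, the analyst and step 1 see only $q_1$, and a correction multiplies a
neighbor of $q_\ell$ by a factor determined by $(g,\lambda)$. We may therefore apply
Lemma~\ref{lem:gain} conditionally on the other batches. We apply it to $u_{\ell,F}$ with
$\kappa=|F|\Lambda$ for nonempty $F$, noting that $u_{\ell,\emptyset}=0$. We also apply
it, with $\kappa=\Lambda$, to each check of the $(R,\emptyset)$-run. This gives
\begin{align}
\Gamma_\ell(u_{\ell,F})&\le\alpha|F|/4 &&\text{for all $2\le\ell\le R$ and all $F$,}\label{eq:good1}\\
\Gamma_R(2\lambda g)&\le\alpha/4 &&\text{for all checks $(g,\lambda)$ of the $(R,\emptyset)$-run.}\label{eq:good2}
\end{align}
There are at most $M^j$ sets of size $j$, and $Me^{-\Lambda}=\delta/(4R)$. So the
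probability that one of these bounds fails is at most
$R\sum_{j\ge1}(\delta/4R)^j+\delta/(4R)\le\delta$. Assume that they all hold.

Let $F_\ell$ be the set of numbers of the failed checks on links $\ell-1$ and $\ell$ in
the actual run. By induction over the checks, the $(\ell,F_\ell)$-run coincides with the
actual run. So \eqref{eq:good1} gives
$\Gamma_\ell(u_\ell)\le\alpha(k_{\ell-1}+k_\ell)/4$ for $\ell\ge2$ at the end of the run.
For the published model we use $\Gamma_1\le B$. Hence
\[
\Phi\le B+\frac\alpha4\sum_{\ell=2}^R2^{\ell-1}(k_{\ell-1}+k_\ell)\le B+\frac34\alpha W .
\]

\emph{Conclusion.} Comparing with \eqref{eq:potential} gives
$W\le4B/\alpha=n/(20\Lambda)<N$. So there are fewer than $N$ corrections. Since
$2^{R-2}\ge N$, we also get $k_{R-1}=0$. Thus $q_R=q_R^0$ throughout, and the actual run
is the $(R,\emptyset)$-run. For each of its checks, Jensen's inequality and
\eqref{eq:good2} give
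\[
\log\big(q_R\cdot e^{2\lambda g}\big)+2\log\big(p\cdot e^{-\lambda g}\big)
\ge-\Gamma_R(2\lambda g)\ge-\alpha .\qedhere
\]
\end{proof}

The lemma lets us append $p$ to the end of the chain. It remains to add up the errors
along the links. The checks on $w$ ensure that the variances do not grow along the way.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Work on the event of Lemma~\ref{lem:few}, and consider the moment when $q_1$ is published
in response to $v$. Put $q_{R+1}=p$. For every $\ell\le R$, the pair
$(q_\ell,q_{\ell+1})$ passes $(v,\lambda)$ and $(w,\lambda)$ for all $\lambda\in\cL$.
Let
\[
d=|(q_1-p)\cdot v|,\qquad \sigma_\ell=\sqrt{q_\ell\cdot w},\qquad \rho=R\sqrt\alpha .
\]
Apply Lemma~\ref{lem:pass} with $g=w$ and $t=0$. Since $w^2\le w$, it gives
$|\sigma_\ell^2-\sigma_{\ell+1}^2|\le3\sqrt\alpha(\sigma_\ell+\sigma_{\ell+1})+\alpha$.
It follows that $|\sigma_\ell-\sigma_{\ell+1}|\le4\sqrt\alpha$: this is immediate if
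$\sigma_\ell+\sigma_{\ell+1}\le\sqrt\alpha$, and otherwise we divide by that sum. Also
$\sigma_{R+1}^2=\var_p(v)+d^2$. Hence for all $\ell$,
\[
\sigma_\ell\le\sqrt{\var_p(v)}+d+4\rho .
\]
Now apply Lemma~\ref{lem:pass} with $g=v$ and $t=q_1\cdot v$, so that $h^2=w$. Summing
over the $R$ links,
\[
d\le6\rho\Big(\sqrt{\var_p(v)}+d+4\rho\Big)+R\alpha
\le6\rho\sqrt{\var_p(v)}+6\rho d+25\rho^2 .
\]
If $\rho\le1/12$, this gives $d\le12\rho\sqrt{\var_p(v)}+50\rho^2$. Otherwise
$d\le1\le144\rho^2$. So the claim holds with $\beta=144\rho^2=O(R^3B\Lambda/N)$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Run one copy of the mechanism for each pair $(s,a)$, on the $N$ samples from $P_{s,a}$,
with $T=2m(JN+1)$ and failure probability $\delta/J$. Repeat the following round.
\begin{enumerate}
\item Let $\wt P$ be the kernel whose rows are the currently published distributions.
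Call the planner on $\wt P$ to get $\pi$.
\item Compute the $2m$ vectors $\wt V_i^\pi/H$ and $\wt V_i^{\dagger,\pi}/H$, and submit
each of them to every copy.
\item If every distribution published in step 2 equals the corresponding row of $\wt P$,
return $(\wt P,\pi)$.
\end{enumerate}
Every round except the last contains a correction, so there are at most $JN+1$ rounds,
and each copy receives at most $T$ queries. Step 2 solves $m$ linear systems and $m$
MDPs, which takes $\poly(m,J,H)$ operations \citep{ye11}.

For the copy at $(s,a)$, the planner and all the other copies together form an analyst,
because their samples and randomness are independent of the samples at $(s,a)$. By
Theorem~\ref{thm:chain} and a union bound, with probability at least $1-\delta$ all
answers in all rounds are accurate. In the last round these answers are the rows of
$\wt P$. So each of $\wt V_i^\pi$ and $\wt V_i^{\dagger,\pi}$ satisfies the hypothesis of
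Lemma~\ref{lem:transfer}, with $\beta=O(\log^5(mJN/\delta)/N)$. The condition on $N$
gives $8\sqrt{\beta H^3}\le\eps$.

The vector $\wt V_i^\pi$ satisfies the Bellman equation of $\pi$ under $\wt P$. So
Lemma~\ref{lem:transfer} gives $\|V_i^\pi-\wt V_i^\pi\|_\infty\le\eps$.

Next let $V=\wt V_i^{\dagger,\pi}$. For every stationary deviation
$\pi'=\pi_i'\times\pi_{-i}$ we have $V\ge r_i^{\pi'}+\gamma\wt P^{\pi'}V$. Taking
$\pi_i'$ to be a best response under $P$, the lemma gives
$V_i^{\dagger,\pi}\le V+\eps\one$. If instead $\pi_i'$ is a best response under $\wt P$,
then equality holds, and the lemma gives
$V_i^{\dagger,\pi}\ge V_i^{\pi'}\ge V-\eps\one$. This proves the theorem. \qed

\subsection{The proof of Proposition~\ref{prop:plugin}}

Both examples have a hub state with one action, which leads to a uniformly random leaf
$x\in\{1,\dots,k\}$. All other transitions are deterministic. Call a leaf \emph{seen} if
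it occurs among the $N$ samples at the hub. At least half of the leaves are unseen, and
under $\wh P$ the hub leads only to seen leaves.

(a) Each leaf has two actions, with rewards $1$ and $0$, and both return to the hub. The
hub has reward $0$. Take reward $1$ at the seen leaves and reward $0$ at the others.
Under $\wh P$ this policy loses at most $1$ from any state. Under $P$, starting at the
hub, it loses at least $\frac12\gamma/(1-\gamma^2)\ge H/6$.

(b) At leaf $x$, player $x$ either returns to the hub for reward $1/2$, or moves to a
zero-reward sink for reward $1/2+1/(16k)$. Player $x$ has no other rewards. Player $0$
earns $1$ at the hub and at the leaves. At an initial state, player $0$ chooses between
moving to the hub and moving to an absorbing state that pays it $1/2$ per step.

Consider an equilibrium under $\wh P$. At an unseen leaf, the sink is strictly better. At
a seen leaf, returning is worth at least $1/2+\gamma^2/(2N)$, so it is strictly better.
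The hub is then worth $H$ to player $0$, who must choose it. This determines the
equilibrium. Under $P$, the play goes from the hub to the sink in at most $4$ steps in
expectation. So player $0$ gains at least $\gamma(H/2-4)\ge H/8$ by deviating. \qed

\subsection{The proof of Theorem~\ref{thm:lower}}

We store a permutation in the transition probabilities, one faint bit per state-action
pair, and build a game whose equilibria invert it. Embedding a path in a fixed point
problem goes back to \citet{hpv89}, and our embedding uses a matching in the manner of
\citet{forman98}. The gates are in the spirit of \citet{dgz23}, and averaging over
shifted copies of a circuit is due to \citet{dgp09} and \citet{cdt09}. Notation
introduced in this section is local to it.

Let $\sigma$ be a permutation of $\{0,1\}^b$ and let $e=\sigma^{-1}(0)$. The \emph{entry}
of $X\in\{0,1\}^b$ consists of $\sigma(X)$ and, if $X\ne0$, of $\sigma^{-1}(X)$. The
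\emph{table} is the list of all entries. It has at most $2b2^b$ bits.

\begin{lemma}[Noisy inversion]\label{lem:invert}
Let $b\ge4$. Suppose a query names a bit of the table and returns a sample whose law is
determined by the query and that bit. Suppose the two possible laws have KL divergence at
most $\kappa\le1/200$ in both directions. An algorithm that finds $e$ with probability at
least $3/4$ for every $\sigma$ makes at least $2^b/(4000\kappa)$ queries in the worst
case.
\end{lemma}

\begin{proof}
Let the algorithm make at most $Q$ queries, and put $n_0=\lfloor1/(200\kappa)\rfloor$.
Append $n_0$ queries to the entry of its output. Call $X$ \emph{heavy} once its entry has
been queried $n_0$ times. At most $K=Q/n_0+1$ strings become heavy.

Draw $\sigma$ and $X$ uniformly and independently. Let $\sigma'$ be $\sigma$ with its
values at $e$ and $X$ exchanged. The map $(\sigma,X)\mapsto(\sigma',e)$ is an involution,
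so $\sigma'$ and $e$ are also uniform and independent. The two tables differ only in the
entries of $F=\{e,X,\sigma(X)\}$.

Let $\mathcal E$ be the event that $e$ becomes heavy and is the first element of $F$ to
do so. When the algorithm runs on $\sigma$, each of $X$ and $\sigma(X)$ is uniform and
independent of the run, so $\Pr(\mathcal E)\ge3/4-2K/2^b$. When it runs on $\sigma'$, we
have $\Pr(\mathcal E)\le K/2^b$. For fixed $(\sigma,X)$, the event is decided after at
most $3n_0$ queries to the entries of $F$. By the chain rule for KL divergence and
Pinsker's inequality, the two probabilities differ by at most
$\sqrt{3n_0\kappa/2}<1/10$. Hence $K\ge2^b/5$, and $Q\ge n_02^b/10$.
\end{proof}

Next we turn inversion into a fixed point problem in dimension $D=2b+3$. Distances are in
the $\ell_\infty$ norm. A \emph{cell} is an open cube of the grid $\frac14\mathbb Z^D$
contained in $(0,9/4)^D$.

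\begin{lemma}[Fixed points]\label{lem:fixed}
For each $\sigma$ there is a map $f:\R^D\to\{0,1\}^D$ with the following properties.
\begin{enumerate}
\item[(i)] The map is constant on each cell. Its value is computed from the cell by a
Boolean circuit of size $\poly(b)$, independent of $\sigma$, with $2b$ gates that look up
a bit of the table.
\item[(ii)] Let $x\in[0,2]^D$, and let $Z$ be a nonempty set of points within $1/16$ of
$x$. Suppose that $x_d=2$ whenever $f_d\equiv1$ on $Z$, and $x_d=0$ whenever
$f_d\equiv0$ on $Z$. Then $x$ is within $1/16$ of $(e,e,00,2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a directed graph $\mathcal G$ inside $\{0,1\}^{2b+2}$. It contains all the points
$(X,X,00)$. For each $X$ with $Y=\sigma(X)\ne0$, it contains the path
\[
(X,X,00)\to(X,X,10)\rightsquigarrow(X,Y,10)\to(X,Y,11)\rightsquigarrow(Y,Y,11)\to(Y,Y,01)\to(Y,Y,00),
\]
where $\rightsquigarrow$ flips the differing bits from left to right. An interior point
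determines $X$ or $Y$, so these paths have disjoint interiors. Thus $\mathcal G$ consists
of disjoint cycles and one path from the origin to $(e,e,00)$.

We match neighboring points $(y,h)\in\{0,1,2\}^{D-1}\times\{0,1,2\}$ by four rules.
\begin{itemize}
\item For $y\ne0$, match $(y,0)$ with $(y',0)$, where $y'$ exchanges $1$ and $2$ in the
first nonzero coordinate of $y$.
\item Match $(0,0)$ with $(0,1)$.
\item For $y\notin\mathcal G$, match $(y,1)$ with $(y,2)$.
\item For each arc $y\to y'$, match $(y,h)$ with $(y',h)$, where $h=2$ if the coordinate
sum of $y$ is even and $h=1$ if it is odd.
\end{itemize}
The incoming and outgoing arcs of a vertex use different values of $h$. So this is a
matching, and the only unmatched point is $(e,e,00,2)$. The partner of a point whose
first two blocks are $X$ and $Y$ can be computed from $\sigma(X)$ and, if $Y\ne0$, from
$\sigma^{-1}(Y)$. If these blocks are not binary, no lookup is needed.

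The \emph{box} of a matched pair is the set of points within $1/4$ of the segment joining
the pair. Distinct boxes are at least $1/2$ apart. Let $f_d(z)=1$ if $z_d>1$ and
$f_d(z)=0$ otherwise, with one exception. In the box of a pair that differs in coordinate
$j$, set $f_j=1$ if that coordinate takes the values $\{0,1\}$ on the pair, and $f_j=0$
if it takes the values $\{1,2\}$. A point of a cell can only lie in the box of its
nearest integer point. This gives (i).

For (ii), note that $Z$ meets at most one box. For each coordinate $d$ other than the
direction of that box, the default rule holds on $Z$. So $x_d\in\{0,2\}$ or
$|x_d-1|\le1/16$. If $Z$ meets no box, then $x$ is within $1/16$ of a point of
$\{0,1,2\}^D$. That point is unmatched, since otherwise its box would contain $Z$.

Suppose instead that $Z$ meets a box with direction $j$, and that coordinate $j$ takes
the values $\{0,1\}$ on its pair. The other case is symmetric. For $d\ne j$, the number
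$x_d$ is within $5/16$ of the pair's coordinate and within $1/16$ of an integer. So it is
within $1/16$ of the pair's coordinate. Hence each $z\in Z$ either lies in the box or has
$z_j>5/4$, and in both cases $f_j(z)=1$. This forces $x_j=2$, whereas
$x_j\le5/4+1/16$.
\end{proof}

We now build the game. Encode each player's action in binary, so that a joint action has
$\nu=\sum_i\lceil\log_2A_i\rceil$ bits, where $m\le\nu\le2\iota$. Put
\[
\eta=\eps/H,\qquad\Delta=10^4\nu^2\eta,\qquad\xi=10\nu\Delta .
\]
We will choose $b\le\iota$. For $c$ large enough, the assumption $\eta\le\iota^{-c}$ then
gives
\begin{equation}\label{eq:small}
\xi^2\le\eta\le\xi\qquad\text{and}\qquad210\,\xi\le1/(1000D).
\end{equation}

\paragraph{States}
Players $2,\dots,m$ have the same rewards. Rewards are paid only at four absorbing
states, which pay the four pairs in $\{0,1\}^2$ to players $1$ and $2$. To \emph{exit}
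with given payoffs in $[0,1]^2$ means to move to a random absorbing state with those mean
rewards. There are two other kinds of states.

A \emph{gate} has an \emph{owner} in $\{1,2\}$, and the other of these two players is its
\emph{reader}. It also has an input distribution $\mu$ over states and a threshold
$\theta\in[0,1]$. Only the owner's action matters. One action, \emph{stop}, exits and
gives the owner $\theta/10$. All the other actions are called \emph{go}. They move to a
state drawn from $\mu$ with probability $1/10$, and otherwise exit and give the owner
$0$. At a \emph{positive} gate, the reader's exit payoff is $0$ after stop and $1$ after
go. At a \emph{negative} gate, it is $1$ after stop and $0$ after go.

A \emph{table state} $s$ stores a bit $\tau(s,a)$ for each joint action $a$. It has
\emph{address gates} $g_{l,0}$ and $g_{l,1}$ for $l=1,\dots,\nu$. These are negative
gates with threshold $\gamma/2$. Their reader is player $1$ if bit $l$ belongs to player
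$1$, and is player $2$ otherwise. Under the joint action $a$, with bits $a[l]$, the play
stays at $s$ with probability $\gamma$. Given that it leaves,
\begin{itemize}
\item with probability $\xi$ it moves to $g_{l,a[l]}$ for a uniformly random $l$;
\item with probability $1/2+\Delta\tau(s,a)$ it exits with payoffs $(1,0)$;
\item otherwise it exits with payoffs $(0,0)$.
\end{itemize}

Fix a stationary policy $\pi$ with $\gap(\pi)\le\eps$. Write $u_i=V_i^\pi/H$ and
$u_i^\dagger=V_i^{\dagger,\pi}/H$, so that $u_i^\dagger\le u_i+\eta$. At a table state,
let $\psi_i(a)$ and $\psi_i^\dagger(a)$ be the means of $u_i$ and $u_i^\dagger$ at the
next state, given that the play leaves. With $\gamma'=\gamma/(1+\gamma)\in[1/3,1/2]$, the
Bellman equations read
\begin{equation}\label{eq:table}
u_i(s)=\gamma'\,\E_\pi\psi_i(a),\qquad
u_i^\dagger(s)=\gamma'\max_{a_i'}\E_\pi\psi_i^\dagger(a_i',a_{-i}).
\end{equation}

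Because $\pi$ may be correlated, $u_i$ can exceed $u_i^\dagger$. Let $\rho\ge0$ be the
largest value of $u_i-u_i^\dagger$ over all players and states. The difference is zero at
absorbing states, and at most $\rho/10$ at gates. At a table state, all values of
$\psi_i$ and $\psi_i^\dagger$ lie in an interval of length $\xi+\Delta\le2\xi$, so the
difference is at most $\xi$. Therefore $\rho\le\xi$.

\paragraph{Gates compute}
Consider a gate $g$ with owner $o$, and let $I=\mu\cdot u_o$. Call go the better action
if $I>\theta$, and stop the better action otherwise. Let $\omega$ be the probability of
the worse action. If $\rho'\ge0$ bounds $u_o-u_o^\dagger$ on the support of $\mu$, then
\[
u_o(g)=\tfrac{\gamma}{10}\big(\max(\theta,I)-\omega|I-\theta|\big),\qquad
u_o^\dagger(g)\ge\tfrac{\gamma}{10}\big(\max(\theta,I)-\rho'\big).
\]
Since we may always take $\rho'=\xi$, it follows that
\begin{equation}\label{eq:gate}
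\omega|I-\theta|\le20\eta+\rho',\qquad\text{and always}\qquad\omega|I-\theta|\le21\xi .
\end{equation}

Let the \emph{signal} $\sig(g)\in[0,1]$ be the reader's value $u(g)$ divided by $\gamma$.
Call it \emph{high} if it is at least $0.8$ and \emph{low} if it is at most $0.2$.
Suppose $\omega\le1/10$. Then a positive gate is high if $I>\theta$ and low if
$I<\theta$, and a negative gate does the reverse. By \eqref{eq:small} and
\eqref{eq:gate}, this applies whenever $|I-\theta|\ge1/(1000D)$.

If the inputs of $g$ are gates read by $o$, then $I$ is $\gamma$ times their mean signal.
So a negative gate with two equally likely inputs and threshold $0.7\gamma$ computes
NAND. A positive gate with one input and threshold $\gamma/2$ copies a bit and changes
its reader. Thus every Boolean circuit can be simulated with a constant factor overhead,
provided its inputs are high or low.

\paragraph{Table states look up bits}
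Let $a^*$ be a joint action. Suppose each address gate $g_{l,j}$ has a single input,
which is low if $j=a^*[l]$ and high otherwise. Then $g_{l,a^*[l]}$ is high and
$g_{l,1-a^*[l]}$ is low. If $a_i\ne a_i^*$, replacing $a_i$ by $a_i^*$ raises $\psi_i$ by
at least $0.6\gamma\xi/\nu-\Delta\ge2\Delta$. Also
$\psi_i^\dagger\ge\psi_i-\xi\rho\ge\psi_i-\eta$. So \eqref{eq:table} gives
\[
\eta\ge u_i^\dagger(s)-u_i(s)\ge\gamma'\big(2\Delta\Pr(a_i\ne a_i^*)-\eta\big).
\]
Hence $\Pr(a_i\ne a_i^*)\le2\eta/\Delta$, and $u_i(s)-u_i^\dagger(s)\le\eta$. The first
bound shows that
\[
|\E_\pi\psi_1(a)-\psi_1(a^*)|\le2\xi\cdot2m\eta/\Delta\le40\nu^2\eta .
\]

By \eqref{eq:gate}, each gate $g_{l,a^*[l]}$ stops except with probability $140\xi$. The
payoffs from stopping are the same at $g_{l,0}$ and $g_{l,1}$. So $\psi_1(a^*)$ is within
$140\xi^2\le140\eta$ of $C+\Delta\tau(s,a^*)$, where $C$ is a known constant that does
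not depend on $a^*$. Altogether,
\[
\big|u_1(s)/\gamma'-C-\Delta\tau(s,a^*)\big|\le180\nu^2\eta\le\Delta/20 .
\]
Attach a positive gate with owner $1$, input $s$ and threshold $\gamma'(C+\Delta/2)$. It
has $|I-\theta|\ge0.15\Delta\ge210\eta$, and \eqref{eq:gate} applies with $\rho'=\eta$.
So this gate is high if $\tau(s,a^*)=1$ and low if $\tau(s,a^*)=0$.

To implement a lookup gate of Lemma~\ref{lem:fixed}, we store a copy of the table in
$n_1$ table states that share their address gates, filling unused positions with zeros. A
circuit converts the index of the desired bit into a table state and a joint action
$a^*$. All $n_1$ states are read at $a^*$, and a multiplexer selects the result. This
takes $n_1\poly(\iota)$ states.

\paragraph{Closing the loop}
Add positive gates $\bar g_1,\dots,\bar g_D$ with threshold $\gamma/2$. Define
$x_d$ to be $(\sig(\bar g_d)-0.2)/0.3$, clipped to $[0,2]$. For $k=1,\dots,4D$, put
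$z^k=x+\frac{k}{64D}\one$ and build one copy of the circuit for $f$. Its inputs are gates
that compare $z_d^k$ with $t$, for each $d$ and each $t\in\{1/4,2/4,\dots,2\}$. Such a
gate has input $\bar g_d$ and threshold $\gamma\big(0.2+0.3(t-\frac{k}{64D})\big)$.
Finally, let the input of $\bar g_d$ be uniform over the $d$-th outputs of the $4D$
copies. Owners are chosen, and copy gates inserted, so that the owner of each gate is the
reader of its input gates.

Call copy $k$ \emph{good} if every coordinate of $z^k$ is at least $1/(128D)$ away from
$\frac14\mathbb Z$. Each coordinate spoils at most one copy, so at least $3D$ copies are
good. In a good copy, every comparison has $|I-\theta|\ge0.3\gamma/(128D)\ge1/(1000D)$.
By induction along the circuit, the copy outputs $f(z^k)$.

If all good copies output $1$ in coordinate $d$, then $\bar g_d$ has $I\ge0.6\gamma$. It
is then high, and $x_d=2$. If they all output $0$, then $I\le0.4\gamma$ and $x_d=0$. By
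Lemma~\ref{lem:fixed}, with $Z$ the set of good points $z^k$, the point $x$ is within
$1/16$ of $(e,e,00,2)$.

The learner can recover $e$ from $\pi$ without further queries. It evaluates $\pi$ in the
known game in which all stored bits are zero. Let $\zeta$ be the largest resulting change
in $u_1$ or $u_2$. The change is at most $\zeta/10$ at a gate and at most
$(\zeta+\Delta)/2$ at a table state, so $\zeta\le\Delta$. Thus $x$ moves by at most
$7\Delta<1/4$, and rounding gives $e$.

\paragraph{Counting}
The game has at most $n_1\iota^{c_1}$ states, for an absolute constant $c_1$. Take
$n_1=\lfloor S/\iota^{c_1}\rfloor$ and pad the game with absorbing states. Let $b$ be the
largest integer with $2b2^b\le n_1\prod_iA_i$. For $c$ large enough, $4\le b\le\iota$ and
$2^b\ge J/\iota^{O(1)}$.

Only queries at table states depend on $\sigma$, and each depends on at most one bit.
Changing that bit moves probability $\Delta/H$ between two outcomes whose probabilities
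are at least $1/(2H)$ and $1/(4H)$. Bounding KL divergence by $\chi^2$ divergence, we may
take $\kappa=6\Delta^2/H$ in Lemma~\ref{lem:invert}. The number of queries is therefore
at least
\[
\frac{2^bH}{24000\,\Delta^2}\ge\frac{JH^3}{\iota^{O(1)}\eps^2}.
\]
This proves Theorem~\ref{thm:lower}. \qed

\section{Conclusion}

Minimax optimal planning in a mostly unknown model does not require any structure in the
planner. One data set, suitably reweighted, supports an arbitrary planner at the
single-agent rate, and in games this rate is optimal up to polylogarithmic factors.
Theorem~\ref{thm:chain} does not refer to MDPs, so it may be of use in other problems
where a leave-one-out construction is not available.

Three questions remain. Our bound has five logarithmic factors and large constants, and
we do not know how many of these factors are needed. The algorithm may call the planner
about once per sample, and the best trade-off between calls and samples is open. Finally,
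the analysis keeps the held-out samples hidden from the process that generates the
queries. In online exploration the samples also determine which states are visited, and
handling this will need a further argument.

\end{document}
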